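\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Dual Adaptation without Excitation for Time-varying Systems with Known Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies model reference adaptive control of plants with matched time-varying parameters and a known input delay of any length. The parameters need only be measurable, with a known norm bound. A dual adaptation scheme is designed whose ultimate tracking bound is governed by the radius $\delta_\infty$ of the parameter fluctuation that persists as time tends to infinity. This radius is unknown to the controller, and no excitation is assumed. For globally Lipschitz regressors, under an explicit small-gain condition on $\delta_\infty$, all trajectories are bounded and the ultimate tracking error is $O(\delta_\infty)$ with an explicit coefficient. Without delay, a variant gives global uniform ultimate boundedness and an $O(\delta_\infty)$ error for every locally Lipschitz regressor, with no small-gain condition. Three converse results are proved. Over the class of fully actuated plants, the first-order coefficient can be tuned arbitrarily close to the best value that a deterministic causal controller can guarantee. On a family of scalar linear plants, the small-gain condition is necessary up to an absolute factor. Finally, an example shows that no parameter estimate formed from past plant data can replace the nonlinear estimator in the proposed controller. The design uses a growing data record.
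\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} controllers are usually designed for constant parameters and then protected against parameter variation by leakage or projection \cite{ioannou}. The resulting errors are uniformly ultimately bounded (UUB), but the ultimate bound need not be small when the variation is small. When excitation is lacking, small perturbations can also cause recurring bursts \cite{anderson}.

Several designs address this difficulty. Congelation of variables \cite{chen} separates the parameter into a constant and a perturbation, and time-varying learning rates \cite{gaudio} exploit the excitation that is available. Goel and Basu Roy \cite{goel} couple two estimators, one for the whole parameter and one for its nominal value. Their main theorem is a global UUB result for parameters with bounded derivative. They use an initial excitation (IE) condition to reduce the ultimate bound, and to recover exponential tracking when the parameter is constant from the start. Stronger tracking conclusions are obtained in \cite{patil}, where a signum-based update gives semi-global asymptotic tracking, and in \cite{dads}, where an adapted damping gain gives an assignable ultimate bound. All these designs rely on instantaneous feedback. Under an input delay $\tau$, whatever the parameter does during the last $\tau$ units of time acts on the state unopposed, however large the gain.

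For constant parameters, long delays can be compensated by adaptive predictors \cite{krstic,bresch}. In discrete time, Miller and Shahab \cite{miller,shahab} obtain exponential stability, bounded noise gain and tolerance of slow variation for linear plants with known delay, without excitation. Set-membership controllers approach the known-plant performance for linear plants \cite{sokolov}. Consistent model chasing gives finite mistake bounds for nonlinear plants \cite{ho}, and the exact peak gain of a scalar problem \cite{ho26}. The last three results use an uncertainty description that is valid on the whole time axis. The time-varying extension \cite{yu} bounds the state in terms of the total variation of the parameters.

The present work seeks a bound that depends only on the fluctuation that \emph{persists}. The estimator must then discard misleading early data, yet retain information about directions that are excited arbitrarily rarely. To our knowledge, none of the above results gives such a bound under an input delay. For the plant of \cite{goel}, with a known delay and a known parameter bound, the contributions are as follows.
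\begin{itemize}
\item For globally Lipschitz regressors and any delay, a small-gain condition yields global boundedness and an explicit ultimate bound of order $\delta_\infty$. No excitation, parameter derivative or knowledge of $\delta_\infty$ is needed (Theorem~\ref{th:main}).
\item Without delay, local Lipschitz continuity suffices and the small-gain condition disappears. This strengthens the main theorem of \cite{goel} in its own setting (Theorem~\ref{th:free}). Nominal parameter estimation under IE is retained, and exponential tracking for constant parameters holds without IE (Theorems~\ref{th:nom} and \ref{th:rec}).
\item Over the class of fully actuated plants, the bound approaches the optimum to first order in $\delta_\infty$. It contains a factor two that is caused by ignorance of the nominal parameter (Theorem~\ref{th:low}).
\item Scalar examples show that a delay makes restrictions on the radius and on the growth of the regressor unavoidable (Theorem~\ref{th:unst}). A further example shows that certainty equivalence fails in the proposed controller, whichever identifier is used (Theorem~\ref{th:ce}).
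\end{itemize}

Several ingredients are borrowed. The pairing of two estimators follows \cite{goel}, and the integrated regression follows \cite{parikh}. The envelopes are McShane's \cite{mcshane}, as used in Lipschitz interpolation \cite{milanese,calliess}. The recurrence and packing argument is related to those in \cite{xie,ho}. The new element is to apply homogeneous envelopes in chronological order. This makes one model accurate on every final segment of the record, each at its own unknown radius.

\section{Preliminaries}
The spaces $\R^n$ and $\R^{n_w}$ carry the Euclidean norm, and the input space $\R^{n_u}$ carries the maximum norm. Matrices carry the induced norms, except that for a parameter matrix $W\in\R^{n_w\times n_u}$, $\norm{W}$ is the largest Euclidean norm of a column. Thus $\norm{W^T\psi}\le\norm{W}\norm{\psi}$, and $\norm{W}$ does not exceed the spectral or Frobenius norm. For $\zeta=(\psi,m)\in\R^{n_w}\times\R$, let $\norm{\zeta}=\max\{\norm{\psi},|m|\}$. We write $a_+=\max\{a,0\}$. An empty supremum of nonnegative numbers is zero. The letter $C$ denotes constants that may change from line to line.

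\section{System Description}
The plant is
\begin{equation}
\dot x=Ax+B\big(v(t)+W^T(t)\phi(x)\big),\quad v(t)=u(t-\tau),
\label{eq:plant}
\end{equation}
where $x\in\R^n$ is measured, $u\in\R^{n_u}$ is the control, and $W(t)$ is unknown. The matrices $A$ and $B$, the delay $\tau\ge0$ and the locally Lipschitz regressor $\phi:\R^n\to\R^{n_w}$ are known, and $B$ has full column rank. On $[0,\tau)$, $v$ is a known bounded measurable initial datum. The case $\tau=0$ is the plant of \cite{goel}.

The desired response is generated by
\begin{equation}
\dot x_m=A_mx_m+B_mr(t-\tau),
\end{equation}
where $A_m$ is Hurwitz and $r$ is bounded and piecewise continuous on $[-\tau,\infty)$. Hence $x_m(t)$ is available at time $t-\tau$. Let $P>0$ solve $A_m^TP+PA_m=-Q_m$ for a chosen $Q_m>0$, and put
\[
e=x-x_m,\qquad \bar\phi=\limsup_{t\to\infty}\norm{\phi(x_m(t))}.
\]

\section{Control Objective and Assumptions}
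The objective is a bounded closed loop whose ultimate tracking error is proportional to the persistent fluctuation of $W$, for every reference input.

\begin{assumption}\label{as:match}
There are known matrices $K_x,K_r$ with $A_m=A+BK_x^T$ and $B_m=BK_r^T$.
\end{assumption}
Consequently $\dot x_m=Ax_m+Bu_m$, where $u_m(t)=K_x^Tx_m(t)+K_r^Tr(t-\tau)$.

\begin{assumption}\label{as:W}
$W$ is measurable and $\norm{W(t)}\le L$ for a known $L>0$.
\end{assumption}
Following the decomposition in \cite{chen}, we say that $W$ \emph{has radius $\delta$ on} a set $J$, with center $W^*$, if
\begin{equation}
\norm{W(t)-W^*}\le\delta\ \ (t\in J),\qquad \norm{W^*}+\delta\le L.
\label{eq:radius}
\end{equation}
The \emph{persistent radius} $\delta_\infty$ is the infimum of the $\delta$ for which this holds on some half-line $[T,\infty)$. The controller knows neither $W^*$, $T$ nor $\delta_\infty$.

Always $\delta_\infty\le L$. The bounds $\overline W$ and $\bar\delta_W$ of \cite{goel} on the nominal value and the perturbation give $\delta_\infty\le\bar\delta_W$, with $L=\overline W+\bar\delta_W$. Moreover, $\delta_\infty=0$ if $W$ is eventually constant, or if it converges, however slowly, to a limit of norm less than $L$.

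\begin{assumption}\label{as:lip}
$\phi$ is globally Lipschitz with constant $\ell\ge0$.
\end{assumption}
The delay-free design does not need Assumption~\ref{as:lip}.

\section{Adaptive Controller Design}
\subsection{Control Input}
Choose $c\ge0$ and a period $h>0$ such that $\tau=Nh$ for an integer $N\ge0$. Let $t_j=jh$ and $I_j=[t_j,t_{j+1}]$. For a continuous path $p$ and $t\in I_j$, define
\begin{equation}
\zeta_j[p](t)=\Big(\int_{t_j}^t\phi(p)\,ds,\ \ hc+\int_{t_j}^t\norm{\phi(p)}\,ds\Big).
\end{equation}
Two estimates are updated at each time $t_k$:
\begin{itemize}
\item a primary estimate $g_k:\R^{n_w}\times\R\to\R^{n_u}$, whose value at $\zeta_j[p](t)$ predicts $\int_{t_j}^tW^T\phi(p)\,ds$;
\item a secondary estimate $\hat W_k^*$ of the nominal parameter, with $\norm{\hat W_k^*}\le L$.
\end{itemize}
The primary estimate will satisfy, for all $\lambda\ge0$,
\begin{equation}
\begin{gathered}
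\norm{g_k(\zeta)-g_k(\zeta')}\le L\norm{\zeta-\zeta'},\\
g_k(\lambda\zeta)=\lambda g_k(\zeta),\qquad \norm{g_k(\psi,m)}\le L\norm{\psi}.
\end{gathered}
\label{eq:prop}
\end{equation}

At time $t_k$, the input $v$ is already fixed up to $t_{k+N}$. Starting from $\hat x_k(t_k)=x(t_k)$, the controller solves
\begin{equation}
\begin{split}
\hat x_k(t)={}&\hat x_k(t_j)+\int_{t_j}^t(A\hat x_k+Bv)\,ds\\
&+Bg_k\big(\zeta_j[\hat x_k](t)\big),\qquad t\in I_j,
\end{split}
\label{eq:pred}
\end{equation}
for $k\le j<k+N$. In the variables $\hat x_k-Bg_k(\zeta_j[\hat x_k])$ and $\zeta_j[\hat x_k]$, this is a globally Lipschitz differential equation, so its solution exists and is unique.

Fix $K$ such that $A_c=A+BK$ is Hurwitz, for example $K=K_x^T$. On the period $j=k+N$, set
\begin{align}
\hat x_k(t)&=x_m(t)+\ee^{A_c(t-t_j)}\big(\hat x_k(t_j)-x_m(t_j)\big),\label{eq:plan}\\
u(t-\tau)&=u_m(t)+K\big(\hat x_k(t)-x_m(t)\big)\nonumber\\
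&\quad-\frac{d}{dt}g_k\big(\zeta_j[\hat x_k](t)\big).\label{eq:u}
\end{align}
This law is causal. The derivative acts on a computed Lipschitz signal, exists almost everywhere, and has norm at most $L\norm{\phi(\hat x_k)}$. Since $g_k(0,hc)=0$, equation \eqref{eq:pred} holds for $j=k+N$ as well.

For $\tau=0$ we also consider a law with nonlinear damping \cite{kkk} and gain $\kappa>0$. On $I_k$ it is
\begin{equation}
\begin{split}
u={}&K_x^Tx+K_r^Tr-\kappa\norm{\phi(x)}^2B^TPe\\
&-\frac{d}{dt}g_k\big(\zeta_k[x](t)\big).
\end{split}
\label{eq:u0}
\end{equation}
The last term is the directional derivative of the known function $g_k$ along $(\phi(x),\norm{\phi(x)})$. Neither law uses $\dot x$.

\subsection{Primary Estimator $g_k$}
Write $\zeta_j=(\psi_j,m_j)=\zeta_j[x]$ and $\bar B=(B^TB)^{-1}B^T$. For $t\in I_j$, the measurements provide
\begin{equation}
\begin{split}
y_j(t)&=\bar B\Big(x(t)-x(t_j)-\int_{t_j}^t(Ax+Bv)\,ds\Big)\\
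&=\int_{t_j}^tW^T\phi(x)\,ds.
\end{split}
\label{eq:y}
\end{equation}
Let $\bar y_j$ be $y_j$ with each entry truncated to $[-L\norm{\psi_j},L\norm{\psi_j}]$. Define, entry by entry,
\begin{align}
\overline U_j(\zeta)&=\inf_{s\in I_j,\,\lambda\ge0}\big\{\lambda\bar y_j(s)+L\norm{\zeta-\lambda\zeta_j(s)}\big\},\\
\underline U_j(\zeta)&=\sup_{s\in I_j,\,\lambda\ge0}\big\{\lambda\bar y_j(s)-L\norm{\zeta-\lambda\zeta_j(s)}\big\},\\
\mathcal T_jf&=\max\big\{\min\{f,\overline U_j\},\underline U_j\big\}.
\end{align}
The two envelopes are allowed to cross. The primary estimate corrects the linear model $f_k(\psi,m)=\hat W_k^{*T}\psi$ by the recorded periods, oldest first:
\begin{equation}
g_k=\mathcal T_{k-1}\cdots\mathcal T_1\mathcal T_0f_k,\qquad g_0=f_0.
\label{eq:g}
\end{equation}
The truncation and the triangle inequality give $\overline U_j\ge-L\norm{\psi}$ and $\underline U_j\le L\norm{\psi}$. Both envelopes are therefore finite, $L$-Lipschitz and positively homogeneous. It follows that $\mathcal T_j$ preserves \eqref{eq:prop}. Since $f_k$ satisfies \eqref{eq:prop}, so does $g_k$.

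\begin{remark}
No forgetting factor is used. A value learned from old data is changed only where newer data contradict it.
\end{remark}

\subsection{Secondary Estimator $\hat W_k^*$}
When $m_j(s)>0$, call $\psi_j(s)/m_j(s)$ a \emph{direction} of period $j$. Directions lie in the unit ball. Let $\hat W_k^*$ minimize the convex function
\begin{equation}
w\mapsto\sup_{\substack{j<k,\ s\in I_j\\ m_j(s)>0}}\frac{\norm{y_j(s)-w^T\psi_j(s)}}{m_j(s)}
\label{eq:sec}
\end{equation}
over $\norm{w}\le L$, with ties broken by least Frobenius norm. The parameter error $\tilde W(t)=\hat W_k^*-W(t)$, $t\in[t_k,t_{k+1})$, always satisfies $\norm{\tilde W}\le2L$.

The next condition is needed only for statements about identification.
\begin{assumption}[IE]\label{as:IE}
$\int_0^{T_{IE}}\phi(x)\phi^T(x)\,dt>0$ for some $T_{IE}>0$.
\end{assumption}
It is implied by the IE condition of \cite{goel}, because a vector orthogonal to $\phi$ on $[0,T_{IE}]$ is also orthogonal to the filtered regressor used there. The level of excitation is measured by
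\[
\gamma_k=\min_{\norm{\xi}=1}\sup\{|\xi^Tq|:\ q\text{ is a direction of a period }j<k\}.
\]

\section{Stability Analysis}
\subsection{Accuracy of the Primary Estimator}
Given $W^*$ and $\delta$, call a function $f$ \emph{accurate} at $\zeta=(\psi,m)$, $m\ge0$, if $\norm{f(\zeta)-W^{*T}\psi}\le\delta m$.

\begin{lemma}\label{le:clip}
Let \eqref{eq:radius} hold on $I_j$. For every $f$, the function $\mathcal T_jf$ is accurate wherever $f$ is, and also at $\zeta_j(s)$ for all $s\in I_j$.
\end{lemma}
\begin{proof}
Fix a column $w$ of $W^*$ and consider the corresponding entries. By \eqref{eq:y},
\begin{equation}
|y_j(s)-w^T\psi_j(s)|\le\delta m_j(s).
\label{eq:data}
\end{equation}
The same holds for $\bar y_j(s)$, since $w^T\psi_j(s)$ lies in the truncation interval. Using $L\ge\norm{w}+\delta$ and omitting the argument $s$,
\begin{align*}
\lambda\bar y_j+L\norm{\zeta-\lambda\zeta_j}
&\ge\lambda w^T\psi_j+\norm{w}\norm{\psi-\lambda\psi_j}\\
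&\quad-\lambda\delta m_j+\delta|m-\lambda m_j|\\
&\ge w^T\psi-\delta m.
\end{align*}
Thus $\overline U_j(\zeta)\ge w^T\psi-\delta m$. Symmetrically, $\underline U_j(\zeta)\le w^T\psi+\delta m$. Neither operation in $\mathcal T_j$ can therefore move a value out of the interval $[w^T\psi-\delta m,\,w^T\psi+\delta m]$.

At $\zeta=\zeta_j(s)$, the choice $\lambda=1$ gives $\overline U_j\le\bar y_j(s)\le\underline U_j$. Hence $\mathcal T_jf=\underline U_j$ at that point. This value lies between $\bar y_j(s)$ and $w^T\psi+\delta m$, so it belongs to the interval.
\end{proof}

\begin{lemma}\label{le:count}
Let $W$ satisfy Assumption~\ref{as:W} and have radius $\delta$ on $[t_{k_0},\infty)$, and let $\varepsilon>0$. There is a set $\mathcal N$ of at most $(N+1)(1+2/\varepsilon)^{n_w}$ indices $j\ge k_0$ such that
\begin{equation}
\norm{y_j(t)-g_k(\zeta_j(t))}\le\beta_jm_j(t),\qquad t\in I_j,
\label{eq:res}
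\end{equation}
whenever $k_0\le k\le j\le k+N$. Here $\beta_j=2L$ for $j\in\mathcal N$, and $\beta_j=2\delta+2L\varepsilon$ otherwise.
\end{lemma}
\begin{proof}
The bound with $2L$ follows from \eqref{eq:prop} and \eqref{eq:y}. It also settles the case $m_j(t)=0$.

Put $j$ in $\mathcal N$ if period $j$ has a direction at distance greater than $\varepsilon$ from every direction of the periods $k_0,\dots,j-N-1$. Select one such direction for each $j\in\mathcal N$. Within a residue class of $j$ modulo $N+1$, the selected directions are more than $\varepsilon$ apart. By comparison of volumes, the unit ball contains at most $(1+2/\varepsilon)^{n_w}$ such points.

Let $j\notin\mathcal N$ and $q=\psi_j(t)/m_j(t)$. Some period $i$ with $k_0\le i\le j-N-1<k$ has a direction $q'$ with $\norm{q-q'}\le\varepsilon$. By Lemma~\ref{le:clip} and homogeneity, $\mathcal T_i$ makes the estimate accurate at $(q',1)$, and $\mathcal T_{i+1},\dots,\mathcal T_{k-1}$ keep it so. Hence
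\[
\norm{g_k(q,1)-W^{*T}q}\le\delta+2L\varepsilon.
\]
Multiplying by $m_j(t)$ and using \eqref{eq:data} gives \eqref{eq:res}.
\end{proof}

\subsection{Ultimate Boundedness of $e(t)$}
Define
\begin{gather*}
b=\norm{B},\quad \mu=\norm{A}+bL\ell,\quad \Gamma(t)=b\int_0^t\ee^{\mu s}ds,\\
a_0=\int_0^\infty\norm{\ee^{A_cs}B}\,ds,\quad
a_1=\int_0^\infty\norm{\ee^{A_cs}A_cB}\,ds,\\
a_2=\int_0^\infty\norm{\ee^{A_cs}BK}\,ds.
\end{gather*}
With $\Gamma_h=\Gamma(\tau+2h)$, the gain of the design is
\begin{equation}
G=a_2\Gamma_h+(a_0+3ha_1)(1+L\ell\Gamma_h).
\end{equation}
The size of the plant and actuator state is
\[
X(t)=\norm{x(t)}+\esssup_{t\le s<t+\tau}\norm{v(s)}.
\]

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:match}--\ref{as:lip}, the plant \eqref{eq:plant} with the controller \eqref{eq:pred}--\eqref{eq:u}, \eqref{eq:g}, \eqref{eq:sec} has a unique solution on $[0,\infty)$ for all initial data. Moreover:

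(i) For each $\delta\ge0$ with $2\ell G\delta<1$, there are $C,\sigma>0$ such that
\begin{equation}
X(t)\le C\big(\ee^{-\sigma(t-t_{k_0})}X(t_{k_0})+1\big)
\label{eq:uub}
\end{equation}
whenever $W$ has radius $\delta$ on $[t_{k_0},t]$. The constants do not depend on $W$, on $k_0$, on the initial data of the plant, or on the record before $t_{k_0}$. In particular, $(e,\tilde W)$ is globally UUB over all $W$ of radius $\delta$ on $[0,\infty)$.

(ii) If $2\ell G\delta_\infty<1$, then $x$ and $u$ are bounded and
\begin{equation}
\limsup_{t\to\infty}\norm{e(t)}\le\frac{2G(\bar\phi+c)\,\delta_\infty}{1-2\ell G\delta_\infty}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
The plant is globally Lipschitz and $v$ is bounded on each period. Existence and uniqueness follow period by period.

Since $X(t)$ does not depend on $W$ after time $t$, we may assume that $W$ has radius $\delta$ on $[t_{k_0},\infty)$. Take $\varepsilon>0$ such that $\beta=2\delta+2L\varepsilon$ satisfies $\beta\ell G<1$, and apply Lemma~\ref{le:count}. Put $X_0=X(t_{k_0})$ and
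\[
E_j=\max_{I_j}\norm{e},\qquad
R_j=\beta_j\big(c+\max_{I_j}\norm{\phi(x_m)}+\ell E_j\big).
\]
The right side of \eqref{eq:res} is at most $hR_j$.

\emph{Step 1: prediction error.}
For $k_0\le k\le j\le k+N$, let $\pi_k=x-\hat x_k$ and $z_{kj}=y_j-g_k(\zeta_j[\hat x_k])$. For $t\in I_j$, equations \eqref{eq:prop}, \eqref{eq:pred} and \eqref{eq:res} give
\begin{align}
\pi_k(t)&=\pi_k(t_j)+\int_{t_j}^tA\pi_k\,ds+Bz_{kj}(t),\nonumber\\
\norm{z_{kj}(t)}&\le hR_j+L\ell\int_{t_j}^t\norm{\pi_k}\,ds.\label{eq:z}
\end{align}
Let $R=\max_{k\le i\le j}R_i$. Since $\pi_k(t_k)=0$, summation over the periods yields, for $t\in[t_k,t_{j+1}]$,
\[
\norm{\pi_k(t)}\le\mu\int_{t_k}^t\norm{\pi_k}\,ds+bR\,(t-t_k+h).
\]
By Gronwall's inequality, with $s=t-t_k\le\tau+h$,
\begin{equation}
\norm{\pi_k(t)}\le R\big(bh\ee^{\mu s}+\Gamma(s)\big)\le\Gamma_h\max_{k\le i\le j}R_i.
\label{eq:pi}
\end{equation}

\emph{Step 2: growth over one period.}
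For $k_0\le j<k_0+N$, the input on $I_j$ is bounded by $X_0$, so
\begin{equation}
E_j+\esssup_{I_j}\norm{v}\le C(1+X_0).
\label{eq:init}
\end{equation}
For $j\ge k_0+N$, apply \eqref{eq:pi} on $[t_{j-N},t_j]$ to bound $\pi_{j-N}(t_j)$; this error is zero if $N=0$. Then \eqref{eq:plan} and \eqref{eq:u} bound $v$ on $I_j$. Gronwall's inequality for the plant gives
\begin{equation}
E_j+\esssup_{I_j}\norm{v}\le C\big(1+\norm{e(t_j)}+\max_{j-N\le i<j}E_i\big).
\label{eq:crude}
\end{equation}

\emph{Step 3: tracking error.}
Let $j\ge k_0+N$, and abbreviate $\pi=\pi_{j-N}$, $z=z_{j-N,j}$ and $\bar R_j=\max_{j-N\le i\le j}R_i$. On $I_j$, the law \eqref{eq:u} gives
\begin{equation}
\dot e=A_ce-BK\pi+B\dot z,\qquad z(t_j)=0.
\label{eq:e}
\end{equation}
By \eqref{eq:z} and \eqref{eq:pi}, $\norm{\pi}\le\Gamma_h\bar R_j$ and $\norm{z}\le h(1+L\ell\Gamma_h)\bar R_j$. For $t\ge t_j$ and $t_j'=\min\{t,t_{j+1}\}$, integration by parts gives
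\begin{equation}
\begin{split}
\int_{t_j}^{t_j'}\ee^{A_c(t-s)}B\dot z\,ds={}&\ee^{A_c(t-t_j')}Bz(t_j')\\
&+\int_{t_j}^{t_j'}\ee^{A_c(t-s)}A_cBz\,ds.
\end{split}
\label{eq:parts}
\end{equation}
Choose $\sigma_0>0$ with $\norm{\ee^{A_cs}}\le C\ee^{-\sigma_0s}$. For $t\in I_k$ and $k\ge k_0+N$, variation of constants yields
\begin{equation}
\norm{e(t)}\le C\ee^{-\sigma_0(t-t_{k_0})}(1+X_0)+\sum_{j=k_0+N}^kw_j(t)\bar R_j,
\label{eq:conv}
\end{equation}
where
\begin{align*}
w_j(t)={}&\Gamma_h\int_{t_j}^{t_j'}\norm{\ee^{A_c(t-s)}BK}\,ds\\
&+h(1+L\ell\Gamma_h)\norm{\ee^{A_c(t-t_j')}B}\\
&+h(1+L\ell\Gamma_h)\int_{t_j}^{t_j'}\norm{\ee^{A_c(t-s)}A_cB}\,ds.
\end{align*}
For every $\theta\ge0$,
\[
\norm{\ee^{A_c\theta}B}\le\int_\theta^{\theta+h}\Big(\frac1h\norm{\ee^{A_cs}B}+\norm{\ee^{A_cs}A_cB}\Big)ds.
\]
Use this with $\theta=t-t_{j+1}$ for $j<k$. These intervals do not overlap, so $\sum_j\norm{\ee^{A_c(t-t_j')}B}\le b+a_0/h+a_1$. Also $b\le a_1$, because $B=-\int_0^\infty\ee^{A_cs}A_cB\,ds$. Therefore
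\begin{equation}
\sum_jw_j(t)\le G,\qquad w_j(t)\le C\ee^{-\sigma_0(t-t_j)}.
\label{eq:w}
\end{equation}

\emph{Step 4: proof of (i).}
By \eqref{eq:w} and $\beta\ell G<1$, there are $\sigma\in(0,\sigma_0)$ and $G'$ such that, for all $t$,
\[
\sum_jw_j(t)\ee^{\sigma(t-t_j+\tau)}\le G',\qquad \beta\ell G'<1.
\]
Let $\Lambda_j=1+X_0\ee^{-\sigma(t_j-t_{k_0})}$ and
\[
F_k=\max\big\{1,\max_{k_0\le j\le k}E_j/\Lambda_j\big\},\qquad F_{k_0-1}=1.
\]
By \eqref{eq:init} and \eqref{eq:crude}, $F_{k_0+N}\le C$ and $F_k\le CF_{k-1}$ for all $k\ge k_0$.

For $t\in I_k$ and $j-N\le i\le j\le k$, we have $E_i\le F_i\Lambda_k\ee^{\sigma(t-t_j+\tau)}$. Hence
\[
\bar R_j\le C+\Lambda_k\ee^{\sigma(t-t_j+\tau)}\Big(\beta\ell F_k+2L\ell\sum_{i\in\mathcal N,\,i\le k}F_i\Big).
\]
Insert this in \eqref{eq:conv} and divide by $\Lambda_k$. The resulting bound is nondecreasing in $k$, so
\[
F_k\le C+\beta\ell G'F_k+C\sum_{i\in\mathcal N,\,i\le k}F_i.
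\]
Absorbing the middle term and using $F_i\le CF_{i-1}$, we obtain
\[
F_k\le C_1\Big(1+\sum_{i\in\mathcal N,\,i\le k}F_{i-1}\Big).
\]
The bracket changes only at elements of $\mathcal N$, and then by a factor of at most $1+C_1$. Thus $F_k\le C_1(1+C_1)^{|\mathcal N|}$, which is a uniform constant by Lemma~\ref{le:count}. This gives $E_k\le C\Lambda_k$. Together with \eqref{eq:init} and \eqref{eq:crude}, it proves \eqref{eq:uub}.

\emph{Step 5: proof of (ii).}
Choose a radius $\delta$ that is valid on a half-line and is so close to $\delta_\infty$ that $2\ell G\delta<1$. By (i) and \eqref{eq:crude}, $x$ and $u$ are bounded. Let $E=\limsup_jE_j$. Since $\mathcal N$ is finite, \eqref{eq:conv} and \eqref{eq:w} give
\[
E\le G(2\delta+2L\varepsilon)(c+\bar\phi+\ell E).
\]
Let $\varepsilon\to0$, then let $\delta\to\delta_\infty$, and solve for $E$.
\end{proof}

\begin{remark}
If $\delta_\infty=0$, then $e\to0$ for every delay and every reference, whatever the parameter did earlier. If $c=\bar\phi=0$ and $2\ell G\delta_\infty<1$, then $e\to0$ even when the parameter keeps moving. Uniformity in time is claimed for \eqref{eq:uub} only, and not for the approach to \eqref{eq:main}. The constant in \eqref{eq:uub} is exponential in the bound on $|\mathcal N|$, and may be very large.
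\end{remark}

\begin{remark}
Large slow variations are also tolerated, by an argument in the spirit of \cite{shahab}. Let $2\ell G\delta<1$, and take a multiple $T$ of $h$ with $C\ee^{-\sigma T}\le1/2$. If $W$ has radius $\delta$ on each interval $[iT,(i+1)T]$, then \eqref{eq:uub} gives $X((i+1)T)\le X(iT)/2+C$, and the loop is UUB. This covers every $W$ with $\norm{W}\le L-\delta$ and Lipschitz constant at most $\delta/T$.
\end{remark}

\begin{remark}\label{re:mem}
The record can be kept finite at the cost of a tolerance. Let $c>0$ and cover the unit ball by finitely many closed cells of diameter $\varepsilon$. For each cell, retain only the latest sample whose direction lies in it. Form both estimates from the retained samples, omitting periods that have none. Lemma~\ref{le:clip} holds for these samples. In Lemma~\ref{le:count}, let $\mathcal N$ consist of the periods $j$ that meet a cell not met in periods $k_0,\dots,j-N-1$. There are at most $N+1$ such periods per cell. Theorem~\ref{th:main} follows, with $L\varepsilon$ added to the radius in the small-gain conditions and in \eqref{eq:main}.
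\end{remark}

The next lemma shows how small the gain can be made.

\begin{lemma}\label{le:G}
(a) If $B$ is invertible and $K=-B^{-1}(A+\kappa I)$, then $G\to\Gamma(\tau)$ as $h\to0$ and $\kappa\to\infty$.

(b) For any $B$ of full column rank, $K=K_x^T-\kappa B^TP$ gives $G\le C(\tau+h+1/\kappa)$ for all $\tau,h\le1\le\kappa$.
\end{lemma}
\begin{proof}
In (a), $A_c=-\kappa I$. Hence $a_0=b/\kappa$, $a_1=b$ and $a_2=\norm{A+\kappa I}/\kappa\to1$.

In (b), $A_c^TP+PA_c\le-Q_m$, so $\int_0^\infty\norm{\ee^{A_cs}}ds\le C$ uniformly in $\kappa$. The matrix $Y(s)=\ee^{A_cs}B$ satisfies
\[
\dot Y=-\kappa Y\,B^TPB+\ee^{A_cs}A_mB.
\]
Since $B^TPB>0$, variation of constants gives $a_0\le C/\kappa$. The equation then gives $a_1\le C$, and $a_2\le a_0\norm{K}\le C$. Finally, $\Gamma_h\le C(\tau+h)$.
\end{proof}

\subsection{Ultimate Boundedness in the Delay-free Case}
\begin{theorem}\label{th:free}
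Let $\tau=0$, let $\phi$ be locally Lipschitz, and let Assumptions~\ref{as:match} and \ref{as:W} hold. Under \eqref{eq:u0}, \eqref{eq:g} and \eqref{eq:sec}, the solution is unique and global, $u$ is bounded, $(e,\tilde W)$ is globally UUB, and
\[
\limsup_{t\to\infty}\norm{e(t)}\le C\delta_\infty,
\]
where $C$ does not depend on $W$ or $x(0)$.
\end{theorem}
\begin{proof}
On $I_k$, the closed loop is a locally Lipschitz differential equation in the variables $x+Bg_k(\zeta_k)$ and $\zeta_k$. It therefore has a unique local solution. With $z_k=y_k-g_k(\zeta_k)$,
\begin{equation}
\begin{gathered}
\dot e=H(t)e+B\dot z_k,\\
H(t)=A_m-\kappa\norm{\phi(x(t))}^2BB^TP.
\end{gathered}
\label{eq:e0}
\end{equation}
Each entry of $\dot z_k$ has magnitude at most $2L\norm{\phi(x)}$. For $V=e^TPe$, completion of squares gives
\[
\dot V\le-e^TQ_me+2n_uL^2/\kappa.
\]
This proves global existence, the UUB property and boundedness of $u$. It also shows that $\norm{H(t)}$ and $m_k$ are eventually bounded by constants independent of $W$ and $x(0)$.

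Since $H^TP+PH\le-Q_m$, the transition matrix of $H$ decays exponentially with uniform constants. Identity \eqref{eq:parts} holds with this transition matrix in place of the exponential, and with $H(s)$ in place of the factor $A_c$. Summing over the periods gives
\[
\limsup_{t\to\infty}\norm{e(t)}\le C\limsup_{k\to\infty}\max_{I_k}\norm{z_k}.
\]
By Lemma~\ref{le:count} with $N=0$, the right side is at most $C(\delta+L\varepsilon)$ for every $\varepsilon>0$ and every radius $\delta$ valid on a half-line. Taking the infimum completes the proof.
\end{proof}

\begin{remark}
The hypotheses are weaker than those of \cite[Theorem 1]{goel}, since $W$ need not be continuous. The conclusion adds a bound that vanishes with $\delta_\infty$ in the absence of excitation.
\end{remark}

\subsection{Ultimate Boundedness of the Nominal Parameter Error}
\begin{theorem}\label{th:nom}
In the setting of Theorem~\ref{th:main} or Theorem~\ref{th:free}, let \eqref{eq:radius} hold on $[0,\infty)$ and let Assumption~\ref{as:IE} hold. For $t_k\ge T_{IE}$, the level $\gamma_k$ is positive and nondecreasing, and
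\[
\norm{\hat W_k^*-W^*}\le2\delta/\gamma_k.
\]
\end{theorem}
\begin{proof}
Monotonicity is clear. If $\gamma_k=0$, some unit vector is orthogonal to $\psi_j(s)$ for all $j<k$ and $s\in I_j$. It is then orthogonal to $\phi(x)$ on $[0,t_k]$, contrary to Assumption~\ref{as:IE}.

By \eqref{eq:data}, the cost \eqref{eq:sec} is at most $\delta$ at $W^*$, and hence at $\hat W_k^*$. Thus $\norm{(\hat W_k^*-W^*)^Tq}\le2\delta$ for every recorded direction $q$. Apply the definition of $\gamma_k$ to each column.
\end{proof}

\subsection{Performance Recovery for Constant Parameters}
\begin{theorem}\label{th:rec}
In the setting of Theorem~\ref{th:main} or Theorem~\ref{th:free}, let $W(t)\equiv W^*$. After a finite time, which depends on the trajectory, the error obeys $\dot e=A_ce$ or $\dot e=H(t)e$, respectively, and so converges exponentially. Under Assumption~\ref{as:IE}, this time is at most $T_{IE}+\tau+h$, and $\hat W_k^*=W^*$ for $t_k\ge T_{IE}$.
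\end{theorem}
\begin{proof}
The spaces $S_k=\operatorname{span}\{\psi_j(s):j<k,\ s\in I_j\}$ increase with $k$, so they are constant from some index $k^*$ on. The minimum of \eqref{eq:sec} is zero. For $k\ge k^*$, it follows that $\hat W_k^{*T}\psi=W^{*T}\psi$ on $S_{k^*}$, which contains all past and future $\psi_j(s)$.

Lemma~\ref{le:clip} with $\delta=0$ now gives $g_k(\zeta_j(s))=y_j(s)$ for all $j$ and $s$. Hence $z_k=0$ in \eqref{eq:e0}. In the predictor design, Step 1 above applies with zero residuals, so $\pi=0$ and $z=0$ in \eqref{eq:e} for $j\ge k^*+N$. Under Assumption~\ref{as:IE}, $S_k=\R^{n_w}$ as soon as $t_k\ge T_{IE}$.
\end{proof}

\begin{remark}
That identification on the excited subspace suffices is a known idea \cite{kk18}. Theorem~\ref{th:rec} shows that the nonlinear correction \eqref{eq:g} preserves this property.
\end{remark}

\subsection{Limits of Achievable Performance}
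In this subsection $\tau>0$. A \emph{causal controller} is any deterministic rule that produces a locally bounded measurable input, with $u(t)$ depending only on the reference and on $x$ over $[0,t]$. If two parameter trajectories agree on $[0,s]$, the corresponding inputs $v$ agree on $[0,s+\tau]$.

Call a controller \emph{recovering} if $e\to0$ for every eventually constant $W$ satisfying Assumption~\ref{as:W}. Any controller whose ultimate bound vanishes at $\delta_\infty=0$ is recovering.

\begin{theorem}\label{th:low}
Let Assumptions~\ref{as:match} and \ref{as:lip} hold, and let $0<\delta\le L$. In each case below, for every recovering causal controller there is a piecewise constant $W$ of radius $\delta$ on $[0,\infty)$ with the stated property.

(a) For any plant and $\tau\le1$,
\[
\limsup_{t\to\infty}\norm{e(t)}\ge2\delta\,(b\bar\phi\tau-C\tau^2),
\]
where $C$ does not depend on $\delta$, $\tau$ or the controller.

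(b) For the scalar plant with $A\ge0$, $B=1$, $\phi(x)=1+\ell x$ and $x_m\equiv0$, and for any $\tau$,
\[
\limsup_{t\to\infty}|e(t)|\ge2\delta\,\Gamma(\tau).
\]
\end{theorem}
\begin{proof}
We use two values $W_0,W_1$, specified below, and construct $W$ in stages. At stage $i$, continue the part already constructed by the constant $W_0$. The resulting state $x^0$ satisfies $x^0-x_m\to0$. Choose a later time $s_i$ such that $\norm{x^0-x_m}\le1/i$ on $[s_i,s_i+\tau]$. Keep the value $W_0$ until $s_i$, and set $W=W_1$ on $(s_i,s_i+\tau]$.

The input on this interval is unchanged. Hence $D=x-x^0$ satisfies $D(s_i)=0$ and
\begin{equation}
\begin{split}
\dot D={}&AD+BW_1^T\big(\phi(x)-\phi(x^0)\big)\\
&+B(W_1-W_0)^T\phi(x^0).
\end{split}
\label{eq:D}
\end{equation}
Moreover, $\norm{e(s_i+\tau)}\ge\norm{D(s_i+\tau)}-1/i$, and later stages do not alter this value.

For (b), take $W_0=L-2\delta$ and $W_1=L$, with center $L-\delta$. Then \eqref{eq:D} reads $\dot D=\mu D+2\delta(1+\ell x^0)$, so $D(s_i+\tau)\to2\delta\Gamma(\tau)$.

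For (a), we may assume $\bar\phi>0$. Let $\phi_\infty$ be a limit point of $\phi(x_m(t))$ with norm $\bar\phi$, and choose the $s_i$ so that $\phi(x_m(s_i))\to\phi_\infty$ as well. Take $\xi\in\R^{n_u}$ with $\norm{\xi}=1$ and $\norm{B\xi}=b$. Set $W_1=-W_0=\delta\phi_\infty\xi^T/\bar\phi$, with center $0$.

Since $\dot x_m$ is bounded, the last term of \eqref{eq:D} is $2\delta\big(\bar\phi B\xi+O(\tau)+o(1)\big)$ as $i\to\infty$. The other terms together have norm at most $\mu\norm{D}$. Gronwall's inequality gives $\norm{D}\le C\delta\tau$. Integrating \eqref{eq:D} then gives
\[
D(s_i+\tau)=2\delta\big(\tau\bar\phi B\xi+O(\tau^2)+o(1)\big).\qedhere
\]
\end{proof}

\begin{remark}
Let $B$ be invertible and $c=0$. By Lemma~\ref{le:G}(a), the coefficient of $\bar\phi\delta_\infty$ in \eqref{eq:main}, to first order in $\delta_\infty$, can be brought arbitrarily close to
\[
2\Gamma(\tau)=2b\int_0^\tau\ee^{\mu s}ds.
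\]
Part (b) shows that, for each delay, no smaller coefficient can be guaranteed over this class of plants. For $\ell=0$, the two bounds match at every radius.

Part (a) and Lemma~\ref{le:G} apply to each individual plant with $\bar\phi>0$. As $\tau\to0$, the optimal worst-case ultimate error of recovering controllers is of order $\delta\tau$. It equals $2b\bar\phi\delta\tau(1+O(\tau))$ when $B$ is invertible. These statements concern parameters with no prescribed rate bound.
\end{remark}

\begin{remark}
If $W^*$ is known, the choice $g_k=W^{*T}\psi$ gives \eqref{eq:res} with $\beta_j=\delta$, and both factors $2$ disappear from \eqref{eq:main}. The factor is thus the cost of recovering from an unknown past. This is compatible with \cite{sokolov}, where the perturbation bounds hold for all time and recovery is not required.
\end{remark}

\begin{theorem}\label{th:unst}
Consider the scalar plant $\dot x=\alpha x+v+\delta_W(t)\phi(x)$, with $\alpha\ge0$ and $v=0$ on $[0,\tau)$. Let $\phi$ be locally Lipschitz, with $|\phi(x)|\ge\ell(|x|-\rho)_+$ for some $\ell>0$ and $\rho\ge0$. Suppose that
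\begin{equation}
\delta\ell\int_0^\tau\ee^{\alpha s}ds>6.
\label{eq:six}
\end{equation}
Then, for every sufficiently large $|x(0)|$ and every causal controller, some measurable $\delta_W$ with $|\delta_W|\le\delta$ makes $x$ unbounded.
\end{theorem}
\begin{proof}
Let $\theta=\min\{\tau/2,1/\alpha\}$, with $1/0=\infty$, and let $T=\tau-\theta\ge\theta$. Then
\[
\theta\ee^{\alpha T}\ge\frac13\int_0^\tau\ee^{\alpha s}ds.
\]
Indeed, if $\alpha\tau\ge2$, the left side is $\ee^{\alpha\tau-1}/\alpha$. Otherwise it is $\tau\ee^{\alpha\tau/2}/2$, while the integral is at most $\tau\ee^{\alpha\tau/2}\sinh1$. Hence $\lambda=\delta\ell\theta\ee^{\alpha T}/2>1$.

Put $s_i=iT$. Suppose that $\delta_W$ is fixed up to $s_i$, so that $v$ is fixed up to $s_i+\tau$. Let $x^0$ be the continuation with $\delta_W=0$, and define
\[
M_i=\frac1\theta\int_0^\theta\ee^{-\alpha s}|x^0(s_i+s)|\,ds.
\]
In particular, $M_0=|x(0)|$. Let $x^\pm$ be the continuations in which $\delta_W\phi(x)$ equals $\pm\delta\ell(|x|-\rho)_+$ on $(s_i,s_i+\theta]$ and zero afterwards. Both are realized by functions with $|\delta_W|\le\delta$.

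On $[s_i,s_i+\tau]$ we have $x^-\le x^0\le x^+$. Therefore
\[
(|x^+|-\rho)_++(|x^-|-\rho)_+\ge|x^0|-\rho.
\]
For $0\le s\le\theta$, variation of constants gives
\[
(x^+-x^-)(s_{i+1}+s)\ge\delta\ell\theta\,\ee^{\alpha(T+s)}(M_i-\rho).
\]
Retaining one of the two continuations up to $s_{i+1}$ thus yields $M_{i+1}\ge\lambda(M_i-\rho)$. If $|x(0)|>\lambda\rho/(\lambda-1)$, then $M_i\to\infty$.

On $[s_i,s_i+\theta]$, the retained trajectory $x$ satisfies $|x^0|\le(1+\delta\ell\theta\ee^{\alpha\theta})\max|x|$, the maximum being taken over that interval. Hence $x$ is unbounded.
\end{proof}

\begin{remark}
If $|\phi(x)|/|x|\to\infty$ as $|x|\to\infty$, the theorem applies for all $\tau,\delta>0$. Theorem~\ref{th:free} therefore cannot be extended to any positive delay without a growth restriction.

Next take $\phi(x)=\ell x$, $A\ge0$, $B=1$ and $W^*=L-\delta\ge0$, so that $\alpha=\mu-\delta\ell$. If the left side of \eqref{eq:six} is at most $1/3$, then $\delta\ell\tau\le1/3$ and $2\delta\ell\Gamma(\tau)\le\frac23\ee^{1/3}<1$. Theorem~\ref{th:main} then applies after tuning. On this family, the threshold for the left side of \eqref{eq:six} is thus within a factor $18$ of the best possible, even for controllers that know $W^*$.
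\end{remark}

The last result explains why the primary estimate is nonlinear.

\begin{theorem}\label{th:ce}
Let $A=0$, $B=B_m=I$ and $A_m=K=-I$ in dimension two. Let $\phi(x)=(1,x_2)^T$ and $W=[\,w\ \ 0\,]$, with zero initial data. In \eqref{eq:pred}--\eqref{eq:u}, replace $g_k$ by $(\hat w_k^T\psi,0)^T$, where $\hat w_k$ is any function of $x$ and $v$ over $[0,t_k)$. Then there are a bounded piecewise continuous reference and a Lipschitz, convergent $W$ with $\norm{W}\le1$ for which $e\not\to0$.
\end{theorem}
\begin{proof}
On $I_j$, take
\[
x_m=\big(0,\alpha_j\sin(2\pi t/h)\big)^T,\qquad w=(\omega_jx_{m,2},0)^T,
\]
where $\alpha_j\in[0,1]$, $\omega_j\in\{0,1\}$, and $\alpha_j=0$ for $j<N$. The reference $r(t-\tau)=\dot x_m+x_m$ is bounded and piecewise continuous, and $w$ is Lipschitz. The second channel is predicted exactly, so $x_2=x_{m,2}$.

For $j=k+N$, equations \eqref{eq:plan} and \eqref{eq:u} give
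\[
\dot e_1=-\hat x_{k,1}(t_j)\ee^{-(t-t_j)}-\hat w_{k,1}+(\omega_j-\hat w_{k,2})x_{m,2}
\]
on $I_j$. The functions $1$, $s$, $\ee^{-s}$ and $\cos(2\pi s/h)$ are linearly independent on $[0,h]$. Hence there is $c_0>0$, depending only on $h$, such that
\begin{equation}
\max_{I_j}|e_1|\ge c_0\,\alpha_j|\omega_j-\hat w_{k,2}|.
\label{eq:ce}
\end{equation}

The estimate $\hat w_k$ is determined by the pairs $(\alpha_j,\omega_j)$ with $j<k$, so the following recursion is well defined. Start with a counter $i=1$. If $\hat w_{k,2}<1/2$, set $(\alpha_{k+N},\omega_{k+N})=(1/i,1)$. Otherwise set this pair to $(1,0)$ and increase $i$ by one.

If the second case occurs infinitely often, then $w(t)\to0$, while the right side of \eqref{eq:ce} is at least $c_0/2$ infinitely often.

Otherwise $i$ is eventually constant, and the right side of \eqref{eq:ce} is at least $c_0/(2i)$ for all large $j$. From some time on, $w^T\phi=x_2$. The constant parameter $(0,1)^T$ gives the same product, as does every convex combination of it with $w(t)$. Interpolating to $(0,1)^T$ over one period therefore yields a Lipschitz, eventually constant parameter with the same closed-loop trajectory.
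\end{proof}

\begin{remark}
With $L=2$, these parameters have $\delta_\infty=0$, so the estimator \eqref{eq:g} gives $e\to0$. Theorem~\ref{th:ce} places no limit on the memory of the identifier. It covers gradient, least-squares and set-membership estimates computed from plant data, including $\hat W_k^*$ used alone.
\end{remark}

\section{Conclusion}
A dual adaptation scheme was developed for matched time-varying uncertainty with a known norm bound and a known input delay. Without excitation, its ultimate tracking error is of the order of the persistent parameter fluctuation. Under a delay, this was proved for globally Lipschitz regressors subject to a small-gain condition, and examples show that restrictions of both kinds are unavoidable. Without delay, neither is needed. Over fully actuated plants, the first-order coefficient approaches the optimum among deterministic causal controllers. Unknown delays, the optimal coefficient for underactuated plants, and the removal of the tolerance in the finite-memory version of Remark~\ref{re:mem} are not settled here.

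\end{document}
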